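# HOW MANY OBSERVATIONS DOES AN UNKNOWN INDEX COST? ORACLE SAMPLES FOR GAUSSIAN SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when $n$ observations from a single-index model with $p$ covariates can be converted into data that are indistinguishable, in total variation, from $m$ pairs of standardized true index values and responses. When they can, every affine-equivariant confidence band and every affine-invariant test for univariate regression carries over to the link function. We consider normal covariates with unknown covariance, normal errors, a link of known Hölder smoothness $s>2$, and an index-response correlation bounded away from zero. Then $m\sim n$ is attainable if and only if $p=o(n^{1-1/s})$, and no fixed fraction of $n$ is attainable if $p\gg n^{1-1/s}$. No observation is lost if $p\ll n^{(4s-3)/(4s+2)}$. Between these two orders, the number lost has order $p(p^2/n)^{1/(s-2)}$. The no-loss result extends to unknown smooth, light-tailed error densities and to binary responses. For fixed $p$ and covariates with a density and four moments, $m\sim n$ is attainable if and only if the covariates are elliptically symmetric.

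*Key words and phrases:* Adaptive Neyman test, diverging dimension, Le Cam deficiency, nuisance parameter, oracle property, simultaneous confidence band, single-index model.

## 1. Introduction

A single-index model (SIM) lets a response depend on many covariates through one linear combination. We observe $n$ independent copies of $(\boldsymbol X,Y)$, where

$$Y=\eta(U)+\varepsilon,\qquad U=\boldsymbol\beta^T(\boldsymbol X-\boldsymbol\mu). \tag{1.1}$$

Here $\boldsymbol X\in\mathbb R^p$, $p\ge2$, has mean $\boldsymbol\mu$ and nonsingular covariance $\Sigma$, and $\varepsilon$ is a centered error independent of $\boldsymbol X$. The link $\eta$ and the index vector $\boldsymbol\beta$ are unknown, with $\boldsymbol\beta^T\Sigma\boldsymbol\beta=1$. See Härdle, Hall, and Ichimura (1993) and Carroll et al. (1997) for the classical theory.

If $\boldsymbol\beta$ were known, inference on $\eta$ would be a univariate problem. One could use the simultaneous confidence bands (SCBs) of Xia (1998), the adaptive Neyman test of Fan and Huang (2001), or the generalized likelihood ratio test of Fan, Zhang, and Zhang (2001). Li et al. (2014) pointed out that such tools do not automatically apply to SIMs, since the estimates of the link and the index are not orthogonal. For fixed $p$, they extended an SCB and the adaptive Neyman test.

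Other work also treats one procedure or one loss at a time. For fixed $p$, Gu and Yang (2015) obtained an oracle property for a kernel SCB. Rates of estimation were given by Gaïffas and Lecué (2007), Lepski and Serdyukova (2014), and Lanteri, Maggioni, and Vigogna (2022). Tan and Zhu (2019) studied model checks with diverging $p$, and Cui, Guo, and Zhang (2024) tested the form of the link under sparsity. For normal covariates and $p\asymp n$, Bellec (2022) and Sawaya, Uematsu, and Imaizumi (2024) showed that adjusted fitted values behave like the index plus normal noise. The latter paper estimates the link by deconvolution, at a logarithmic rate.

Behind these results is the question of when univariate theory as a whole applies to the link. An oracle who knows the direction of $\boldsymbol\beta$, but not $\boldsymbol\mu$ or $\Sigma$, sees the scatter plot

$$\mathcal O_m=\{(U_i^\circ,Y_i)\}_{i\le m},\qquad U_i^\circ=(U_i-\bar U)/s_U,$$

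where $\bar U$ and $s_U^2$ are the empirical mean and variance of $U_1,\ldots,U_m$. Define

$$\delta_n(p,m)=\inf_T\ \sup\ \big\|\mathcal L\big(T\{(\boldsymbol X_i,Y_i)_{i\le n}\}\big)-\mathcal L(\mathcal O_m)\big\|_{\rm TV}. \tag{1.2}$$

The infimum is over randomized maps and the supremum is over all unknown parameters. This is the deficiency of Le Cam (1964). If it tends to zero, every procedure of the oracle has a feasible version with asymptotically the same risk, uniformly over the parameters and over all losses bounded by one. In the spirit of Le Cam (1974), $n-m$ is then the price of the unknown index.

We determine this price for normal covariates and errors, an $s$-smooth link with $s>2$, and an index correlated with the response. For every $m\asymp n$, the critical dimension is

$$p^*=n^{1-1/s}\lambda^{1-2/s},\qquad \lambda=\max\Big\{1-\frac mn,\ n^{-1/(4s+2)}\Big\}. \tag{1.3}$$

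The deficiency tends to zero if $p\ll p^*$ and to one if $p\gg p^*$. For example, a Lipschitz third derivative, as in Li et al. (2014), corresponds to $s=4$. The index then costs nothing for $p\ll n^{13/18}$. It costs about $p^2/\sqrt n$ observations from there up to $n^{3/4}$, and almost the entire sample beyond $n^{3/4}$. To our knowledge, (1.2) has not been determined in the earlier literature.

Section 2 gives the construction and the main theorems. Section 3 applies them to SCBs and tests, and Section 4 discusses their scope. The proofs of the theorems are in the Appendix.

## 2. Reconstruction Procedure

### 2.1. Construction of an oracle sample

Let $h=n^{-1/(2s+1)}$ and $b=(n\lambda^2)^{-1/(2s)}$. Then $\lambda\ge h^{1/2}$, $b\le h$, and $p^*=n\lambda b^2$. Suppose that $p/p^*\to0$, and put

$$a_n=\max\{(p/p^*)^{1/2},1/\log n\},\qquad t=a_n\lambda b^2,\qquad w=a_n^{1/4}b .$$

These choices give

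$$\frac{p}{nt}\to0,\qquad \frac{t}{\lambda w^2}\to0,\qquad n\lambda^2w^{2s}\to0,\qquad t=o(n^{-1/s}). \tag{2.1}$$

Let $k$ be the $N(0,t)$ density conditioned on $[-\sqrt t\log n,\sqrt t\log n]$, and let $S$ denote convolution with $k*k$. All convolutions act on the index variable $u$. Let $\mathcal Q$ be the set of joint densities $q(u,y)$ of $(\gamma_0+\gamma_1U,Y)$ allowed by the model, where $(\gamma_0,\gamma_1)\in[0,1]\times[1,2]$. Write $H(q,q_0)=\|\sqrt q-\sqrt{q_0}\|_2$ for the Hellinger distance.

**Step 1: a noisy index.** Let $\mathbf P$ be the projection onto the span of the centered columns of the design matrix. Let $\boldsymbol y$ be the centered response vector scaled to unit length, and let $\kappa=(p-1)/(n-2)$. Put

$$\hat\rho^2=\max\Big\{\frac{\boldsymbol y^T\mathbf P\boldsymbol y-\kappa}{1-\kappa},\frac1n\Big\},\qquad \boldsymbol V=\frac{\sqrt n(\mathbf P\boldsymbol y-\kappa\boldsymbol y)}{(1-\kappa)\hat\rho},\qquad \hat v=\frac{\kappa(1-\hat\rho^2)}{(1-\kappa)\hat\rho^2}.$$

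Independently draw $(\gamma_0,\gamma_1)$ uniform on $[0,1]\times[1,2]$ and $\boldsymbol\xi'\sim N(0,I_n)$, and set

$$\boldsymbol W=\gamma_0\mathbf 1+\gamma_1\boldsymbol V+(t-\gamma_1^2\hat v)_+^{1/2}\boldsymbol\xi'. \tag{2.2}$$

We show that the pairs $(W_i,Y_i)$ jointly behave as an independent sample from $q*k$, for a random $q\in\mathcal Q$. The added noise absorbs the dependence among the fitted values.

**Step 2: removal of the noise.** Let $q_0\in\mathcal Q$ be a pilot estimate, obtained from other data, such that

$$H(q*k,q_0*k)\le Ch^s \tag{2.3}$$

with probability tending to one. Replace $W_i$ by a draw $\tilde U_i$ from the density proportional to $q_0(u,Y_i)k(W_i-u)$.

**Step 3: bias correction.** Mark the first fraction $m/n$ of the pairs as retained. If $1-m/n\le h^{1/2}$, return them unchanged.

Otherwise, let $\eta_0$ and $\sigma_0^2$ be the link and error variance of $q_0$, and cut the line into bins of width $w$. On the bin with center $u_0$, let $\boldsymbol\pi(u)=(1,x,\ldots,x^r)^T$, where $x=(u-u_0)/w$ and $r=\lceil s\rceil-1$. Define the matrix $\mathbf S$ by $S(\boldsymbol\pi^T\boldsymbol c)=\boldsymbol\pi^T\mathbf S\boldsymbol c$. Let $G_1$ and $G_2$ be the sums of $\boldsymbol\pi(\tilde U_i)\boldsymbol\pi(\tilde U_i)^T$ over the retained points and the other points in the bin, respectively. Let $G=G_1+G_2$, and let $n_1$ be the number of retained points in the bin.

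Call the bin *active* if $|u_0|\le\log n$, $n_1\ge1$, and the eigenvalues of $G_1/n_1$ and $G_2/(\lambda n_1)$ lie in $[1/C_0,C_0]$, where $C_0$ is a large constant. On an active bin, regress $Y_i-\eta_0(\tilde U_i)$ on $\boldsymbol\pi(\tilde U_i)$ by least squares. Let $\hat{\boldsymbol c}_1$ be the coefficient vector from the retained points and $\hat{\boldsymbol c}$ that from all points. Replace each retained response by

$$\tilde Y_i=Y_i+\boldsymbol\pi(\tilde U_i)^T(\mathbf S^{-1}\hat{\boldsymbol c}-\hat{\boldsymbol c}_1+\boldsymbol\zeta), \tag{2.4}$$

where $\boldsymbol\zeta\sim N(0,\sigma_0^2\Xi)$ is drawn once per bin and $\Xi=G_1^{-1}-\mathbf S^{-1}G^{-1}\mathbf S^{-T}$. Leave the other bins unchanged, and return the retained pairs. Inverting $\mathbf S$ removes bias but adds variance, and the discarded points compensate for that variance.

**Step 4: assembly.** Divide the pairs from Step 1 into two halves. Compute a pilot from the first half, and apply Steps 2 and 3 to the second. Add fresh noise with density $k$ to the abscissas of a copy of the output, and compute a new pilot from this copy. Use it to apply Steps 2 and 3 to the first half. Finally, merge the two outputs and standardize their abscissas. Call the resulting $m$ pairs $\tilde{\mathcal O}_m$.

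Several of these ingredients are borrowed. The use of least squares under an unknown link goes back to Brillinger (1982) and Li and Duan (1989). Subtracting $\kappa\boldsymbol y$ is an adjustment of the kind studied by Bellec (2022). Step 2 is the reverse step of a diffusion model (Sohl-Dickstein et al. (2015)); see Hyvärinen (2024) and Liang (2025) for denoising of distributions at small noise levels. Step 4 is the two-halves device of Nussbaum (1996).

### 2.2. Asymptotic properties

Fix $s>2$ and $L\ge10$, both known. For a function $F$ on an interval $I$, and with $r=\lceil s\rceil-1$, let

$$\|F\|_{s,I}=\max_{j\le r}\sup_I|F^{(j)}|+\sup_{x\ne x'\in I}\frac{|F^{(r)}(x)-F^{(r)}(x')|}{|x-x'|^{s-r}} .$$

In each theorem, the supremum in (1.2) is over all parameters satisfying the conditions named there.

**C1.** $\boldsymbol X\sim N(\boldsymbol\mu,\Sigma)$, where $\boldsymbol\mu$ and $\Sigma$ are unknown.

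**C2.** $|\eta(0)|+\|\eta'\|_{s-1,\mathbb R}\le L$ and $\mathrm{Corr}(U,Y)\ge1/L$.

**C3.** $\varepsilon\sim N(0,\sigma^2)$, where $\sigma\in[1/L,L]$ is unknown.

**C4.** $Y$ is independent of $\boldsymbol X$ given $U$. The density $q(u,y)$ of $(U,Y)$, with respect to Lebesgue or counting measure in $y$, is positive and belongs to a known class with the following properties.

- **C4a.** $\|\log q(\cdot,y)\|_{s,[u-1,u+1]}\le L(1+|u|+|y|)^L$ for all $u$ and $y$.
- **C4b.** $Ee^{|Y|/L}\le L$, $\mathrm{Var}(Y)\ge1/L$, and $1/L\le\mathrm{Corr}(U,Y)\le1-1/L$.
- **C4c.** For $0<x<1$, the class can be covered by $\exp(Lx^{-1/s})$ Hellinger balls of radius $x$.

We assume neither sparsity of $\boldsymbol\beta$ nor bounds on the eigenvalues of $\Sigma$, and the link need not be monotone. C4 is a more general alternative to C2 and C3. It holds, with a larger constant, for (1.1) under C2 when the error density $f_\varepsilon$ is unknown subject to

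$$\|\log f_\varepsilon\|_{s,[x-1,x+1]}\le L(1+|x|)^L\ \text{ for all }x,\qquad Ee^{|\varepsilon|/L}\le L,\qquad \mathrm{Var}(\varepsilon)\ge1/L. \tag{2.5}$$

It also holds under C2 for binary responses with log odds $\eta(U)$.

**Theorem 1.** *Assume C1–C3, and let $m\le n$ with $\liminf m/n>0$.*

*(a) If $p/p^*\to0$, then $\delta_n(p,m)\to0$. In fact, $\sup\|\mathcal L(\tilde{\mathcal O}_m)-\mathcal L(\mathcal O_m)\|_{\rm TV}\to0$.*

*(b) If $p/p^*\to\infty$, then $\delta_n(p,m)\to1$.*

*Both limits for $\delta_n$ remain valid when $\boldsymbol\mu$ and $\Sigma$ are known, and in that case $U_i^\circ$ may be replaced by $U_i$.*

Solving (1.3) for $m$ gives three regimes.

**Corollary 1.** *Assume C1–C3.*

*(a) $\delta_n(p,n)$ tends to zero if $p\ll n^{(4s-3)/(4s+2)}$, and to one if $p\gg n^{(4s-3)/(4s+2)}$.*

*(b) Let $n^{(4s-3)/(4s+2)}\ll p\ll n^{1-1/s}$ and $m\asymp n$. Then $\delta_n(p,m)$ tends to zero if $n-m\gg p(p^2/n)^{1/(s-2)}$, and to one if $n-m\ll p(p^2/n)^{1/(s-2)}$.*

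*(c) There is a sequence $m\le n$ with $m/n\to1$ and $\delta_n(p,m)\to0$ if and only if $p=o(n^{1-1/s})$. If $p\gg n^{1-1/s}$, then $\delta_n(p,m)\to1$ for every $m\asymp n$.*

The first regime does not need normal errors.

**Theorem 2.** *Assume C1 and C4, and let $p=o(n^{(4s-3)/(4s+2)})$. Then $\sup\|\mathcal L(\tilde{\mathcal O}_n)-\mathcal L(\mathcal O_n)\|_{\rm TV}\to0$, and the construction leaves all responses unchanged.*

Some symmetry of the design is unavoidable, even in fixed dimension. The next result identifies the designs for which the non-orthogonality noted by Li et al. (2014) is harmless.

**Theorem 3.** *Fix $p$ and a law for $\boldsymbol X$ with a density and finite fourth moments. Assume C2 and C3.*

*(a) If the law is elliptically symmetric, then $\delta_n(p,m)\to0$ whenever $(n-m)/\sqrt n\to\infty$.*

*(b) If it is not, then $\liminf\delta_n(p,m)>0$ whenever $m/n\to1$.*

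## 3. SCBs and the Adaptive Neyman Test

In this section we assume (1.1), C2, and the conditions of either Theorem 1(a) or Theorem 2. In the latter case $m=n$.

Consider any rule that computes an interval, and a band over that interval, from $m$ pairs. Suppose that the rule is equivariant under increasing affine changes of the abscissa. It may involve cross validation, bias correction, shape constraints, or the bootstrap.

**Corollary 2.** *Suppose that the rule, applied to $\{(U_i,Y_i)\}_{i\le m}$, covers $\eta$ with probability at least $1-\alpha-o(1)$, uniformly over some set of parameters. Apply it to $\tilde{\mathcal O}_m$, and widen the band on each side by $(1+|u|)\log n/\sqrt n$. The resulting SCB has the same uniform guarantee. The law of its maximal width before widening is within $o(1)$ of the oracle's in total variation.*

To see this, apply the rule to $\mathcal O_m$. By equivariance it covers $u\mapsto\eta(\bar U+s_Uu)$ with the stated probability. This function differs from $\eta(u)$ by at most $L(|\bar U|+|s_U-1||u|)=O_P(n^{-1/2})(1+|u|)$. Passing from $\mathcal O_m$ to $\tilde{\mathcal O}_m$ changes every probability by $o(1)$. This last observation also gives the result for tests.

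**Corollary 3.** *Let a test be invariant under increasing affine changes of the abscissa. Its rejection probabilities on $\tilde{\mathcal O}_m$ and on $\{(U_i,Y_i)\}_{i\le m}$ differ by $o(1)$, uniformly over the parameters and over all such tests.*

For example, to test linearity of the link, fit a straight line to $\tilde{\mathcal O}_m$ and sort the residuals by abscissa. Compute the adaptive Neyman statistic, using the variance estimator of Tong and Wang (2005) on these residuals. Under C3 and a linear link, the oracle's statistic has a parameter-free law given the abscissas, so its critical value can be simulated. The feasible test therefore has the nominal asymptotic size. It also has the power of the oracle's test with $m$ observations, against every sequence of alternatives in the model. For each $p=o(n^{1-1/s})$, we can take $m\sim n$.

## 4. Concluding Remarks

We have found how many observations an unknown index costs when all inference on the link is considered at once. Theorem 1(b) says that above the threshold some decision problem separates the statistician from the oracle. A particular problem, such as estimation under a given loss, may tolerate a larger $p$.

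For growing $p$, our results require normal covariates. All of them require $s>2$ and a nonzero correlation between index and response, which under C1 excludes even links. The bias correction in Step 3 uses normal errors. The limit of $\delta_n$ when $p\asymp p^*$ is not determined here. Any pilot satisfying (2.3) can be used, but the general one cited in the Appendix is not computationally efficient, and we have not studied finite-sample performance.

## Appendix: Proofs

The constants $c,C>0$ depend only on $s$, $L$, and $\liminf m/n$, and in Section A.6 on the design law. Upper bounds are proved along an arbitrary sequence of parameters, which gives uniformity. We often use $\|P^{\otimes n}-Q^{\otimes n}\|_{\rm TV}\le\sqrt nH(P,Q)$.

### A.1. Condition C4 and the pilot

For the examples in Section 2.2, C4a follows from the chain rule. C4b follows from C2, the tail assumptions, and $E\,\mathrm{Var}(Y|U)\ge c$.

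For C4c we use the following bound of Kolmogorov and Tikhomirov (1961): the set $\{F:\|F\|_{s,[0,1]}\le M\}$ has sup-norm entropy at most $C(M/x)^{1/s}$ at radius $x$. Consider functions with $\|F\|_{s,[j,j+1]}\le C(1+|j|)^L$ for all integers $j$. Cover them on $[j,j+1]$ at radius $x(1+|j|)^{L+2s}$, and sum the entropies over $j$. This gives entropy $O(x^{-1/s})$ in the norm $\|F\|_*=\sup_u|F(u)|(1+|u|)^{-L-2s}$.

Under (2.5), the Fisher information for location is bounded. Also, $H^2(f,f_0)\le\frac14\int(\log f-\log f_0)^2(f+f_0)$ for positive densities $f$ and $f_0$. Hence

$$H(q,q_0)\le C\big(\|\eta-\eta_0\|_*+\|\log f_\varepsilon-\log f_{\varepsilon,0}\|_*\big).$$

For binary responses, the first term alone suffices. This proves C4c. In particular, C2 and C3 imply C4 with a larger constant.

By C4a and C4b, the density of $(\gamma_0+\gamma_1U,Y)$ is Lipschitz in $(\gamma_0,\gamma_1)$ for the distance $H$. Thus $\mathcal Q$ satisfies C4a and C4c after enlarging $L$. The class $\{q*k:q\in\mathcal Q\}$ satisfies C4c too, since convolution contracts $H$.

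For any class satisfying C4c, Le Cam (1973) and Birgé (1983) give an estimator with values in a finite subset of the class. From $n'$ observations, its Hellinger error is at most $C(n')^{-s/(2s+1)}$ with probability tending to one, uniformly. The bounds depend only on $s$ and $L$. This gives (2.3).

### A.2. Analysis of Step 1

**Lemma 1.** *Assume C1 and C4, $t\to0$, and $p=o(nt)$. Let $q^\gamma$ be the density of $(\gamma_0+\gamma_1U,Y)$. The law of $\{(W_i,Y_i)\}_{i\le n}$ is within $o(1)$ in total variation of $\int_{[0,1]\times[1,2]}(q^\gamma*k)^{\otimes n}d\gamma$.*

**Proof.** An invertible affine map takes $\boldsymbol X$ to $(U,\boldsymbol Z)$, where $\boldsymbol Z\sim N(0,I_{p-1})$ is independent of $(U,Y)$. This map does not change $\mathbf P$. Let $\boldsymbol U^\circ$ be the standardized vector of all $n$ index values, and put $\boldsymbol e=\boldsymbol U^\circ/\sqrt n$. With $\rho=\mathrm{Corr}(U,Y)$, we have $\rho_n:=\boldsymbol e^T\boldsymbol y=\rho+O_P(n^{-1/2})$.

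Given $(\boldsymbol U,\boldsymbol Y)$, the matrix $\mathbf P-\boldsymbol e\boldsymbol e^T$ projects onto a uniformly distributed $(p-1)$-dimensional subspace of $\{\mathbf 1,\boldsymbol e\}^\perp$. Therefore

$$\mathbf P\boldsymbol y-\kappa\boldsymbol y=(1-B)\rho_n\boldsymbol e+(B-\kappa)\boldsymbol y+\{B(1-B)(1-\rho_n^2)\}^{1/2}\boldsymbol\omega . \tag{A.1}$$

Here $B\sim\mathrm{Beta}((p-1)/2,(n-p-1)/2)$ is independent of $(\boldsymbol U,\boldsymbol Y)$. Given these variables, $\boldsymbol\omega$ is uniform on the unit sphere of $\{\mathbf 1,\boldsymbol e,\boldsymbol y\}^\perp$. We have $B-\kappa=O_P(\sqrt p/n)$. With probability tending to one,

$$\hat\rho^2=\rho_n^2+\frac{(B-\kappa)(1-\rho_n^2)}{1-\kappa}.$$

Represent $\boldsymbol\omega$ as the normalized projection of a vector $\boldsymbol\xi\sim N(0,I_n)$ that is independent of $(\boldsymbol U,\boldsymbol Y,B)$. Then $\|\sqrt n\boldsymbol\omega-\boldsymbol\xi\|=O_P(1)$. Put

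$$\varsigma^2=\frac{B(1-B)(1-\rho^2)}{(1-\kappa)^2\rho^2},\qquad v=\frac{\kappa(1-\rho^2)}{(1-\kappa)\rho^2}=O(p/n).$$

By (A.1), the coefficients of $\boldsymbol U^\circ$, $\boldsymbol y$, and $\sqrt n\boldsymbol\omega$ in $\boldsymbol V$ are $1+O_P(\sqrt p/n)$, $O_P(\sqrt{p/n})$, and $\varsigma\{1+O_P(n^{-1/2})\}$, respectively. Hence

$$\|\boldsymbol V-\boldsymbol U^\circ-\varsigma\boldsymbol\xi\|=O_P(\sqrt{p/n}),\qquad \hat v-v=O_P(pn^{-3/2}),\qquad \varsigma^2-v=O_P(\sqrt p/n). \tag{A.2}$$

Let $\gamma_1'=\gamma_1/s_U$ and $\gamma_0'=\gamma_0-\gamma_1'\bar U$, and define

$$\boldsymbol W^*=\gamma_0'\mathbf 1+\gamma_1'\boldsymbol U+\gamma_1'\varsigma\boldsymbol\xi+(t-\gamma_1'^2v)_+^{1/2}\boldsymbol\xi'.$$

Given everything except $\boldsymbol\xi'$, both $\boldsymbol W$ and $\boldsymbol W^*$ are spherical normal vectors, with variances $t\{1+o_P(1)\}$. By (A.2), their means differ by $o_P(\sqrt t)$ in norm, and their variances have ratio $1+o_P(n^{-1/2})$. Their conditional total variation distance is thus $o_P(1)$.

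Given everything except $(\gamma_0,\gamma_1)$, the law of $\gamma'=(\gamma_0',\gamma_1')$ is within $o_P(1)$ of the uniform law on $[0,1]\times[1,2]$. We may therefore take $\gamma'$ to be uniform and independent of the other variables. Given $(\gamma',B)$, the pairs $(W_i^*,Y_i)$ are then independent with density $q^{\gamma'}*\phi_{t'}$. Here $\phi_x$ is the $N(0,x)$ density, and $t'=t+\gamma_1'^2(\varsigma^2-v)$.

For $q\in\mathcal Q$, the heat equation and the Cauchy–Schwarz inequality give

$$\|\partial_x\sqrt{q*\phi_x}\|_2^2=\frac1{16}\int\frac{(\partial_u^2q*\phi_x)^2}{q*\phi_x}\le\frac1{16}\int\frac{(\partial_u^2q)^2}{q}\le C .$$

Replacing $t'$ by $t$ thus costs at most $C\sqrt n|t'-t|=O_P(\sqrt{p/n})$. Replacing $\phi_t$ by $k$ costs at most $nP(|N(0,1)|>\log n)\to0$. ∎

When $\boldsymbol\mu$ and $\Sigma$ are known, we modify Step 1. Transform the covariates so that $\boldsymbol X\sim N(0,I_p)$, and let $\mathbf X$ be the design matrix. Take $(\gamma_0,\gamma_1)=(0,1)$ and

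$$\hat T^2=\max\{\|\mathbf X^T\boldsymbol y\|^2-p+1,1\},\qquad \boldsymbol V=\frac{\mathbf X\mathbf X^T\boldsymbol y-(p-1)\boldsymbol y}{\hat T},\qquad \hat v=\frac{p-1}{\hat T^2}.$$

Let $T=\boldsymbol U^T\boldsymbol y=\sqrt n\rho+O_P(1)$. Then

$$\|\mathbf X^T\boldsymbol y\|^2=T^2+\chi^2,\qquad \mathbf X\mathbf X^T\boldsymbol y=T\boldsymbol U+\chi^2\boldsymbol y+\chi(I-\boldsymbol y\boldsymbol y^T)\boldsymbol\xi,$$

where $\chi^2\sim\chi^2_{p-1}$, $\boldsymbol\xi\sim N(0,I_n)$, and $(\boldsymbol U,\boldsymbol Y)$ are independent. So (A.2) holds with $\boldsymbol U$ in place of $\boldsymbol U^\circ$, $\varsigma^2=\chi^2/(n\rho^2)$, and $v=(p-1)/(n\rho^2)$. The rest of the proof applies with $\gamma'=(0,1)$, and the standardization in Step 4 can be omitted.

### A.3. Analysis of Step 2

Fix $q,q_0\in\mathcal Q$ satisfying (2.3). Let $\tilde q$ be the density of $(\tilde U,Y)$ when $(W,Y)\sim q*k$.

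**Lemma 2.** *Let $t\le n^{-1/s}$. For large $n$ the following hold.*

*(a) $H(q,q_0)\le Ch^s$ and $H(\tilde q,q)\le Cth^{s-2}+n^{-2}$.*

*(b) Under C2 and C3, write $q(u,y)=f(u)\phi_{\sigma^2}(y-\eta(u))$ and $\Delta=\eta-\eta_0$. Let $q_1$ be $q$ with $\eta$ replaced by $\eta_0+S\Delta$. Then $|\sigma-\sigma_0|\le Ch^s$ and $nH^2(\tilde q,q_1)\to0$.*

**Proof.** Let $\Lambda=L(1+|u|+|y|)^L$ and $\mathcal R=\{|u|+|y|\le\log^2n\}$. On $\mathcal R$, $\Lambda$ is at most a power of $\log n$. The noise and Step 2 together move the abscissa by at most $2\sqrt t\log n=o(h)$. Hence $q$ and $\tilde q$ both give mass $o(n^{-4})$ to the complement of $\mathcal R$.

(a) Fix $(u,y)\in\mathcal R$ and suppress $y$. Let $D=\log(q/q_0)$ and $M_j=\sup_{|x-u|\le h}|D^{(j)}(x)|$, so that $M_1,M_2\le2\Lambda$. Let $z$ and $z'$ be independent with density $k$. Bayes' formula and the symmetry of $k$ give

$$\frac{\tilde q(u)}{q(u)}=E\big[\omega\,e^{D(u+z+z')-D(u)}\big],\qquad \omega=\frac{q_0(u+z+z')}{(q_0*k)(u+z)} .$$

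We have $E\omega=1$ and, by C4a, $|\omega-1|\le C\Lambda(|z'|+\sqrt t)$. The exponent $\vartheta=D(u+z+z')-D(u)$ satisfies $|\vartheta|\le M_1|z+z'|\le1$. Now

$$E[\omega(e^\vartheta-1)]=E\vartheta+E(e^\vartheta-1-\vartheta)+E[(\omega-1)(e^\vartheta-1)],$$

and therefore

$$\frac{\tilde q}{q}=1+(S-I)D+O(t\Lambda M_1),\qquad |(S-I)D|\le tM_2. \tag{A.3}$$

We next use a local interpolation inequality. Suppose that $h'\le1$ and $\|F\|_{s,[u-h',u+h']}\le M$. Taylor's theorem and the equivalence of norms on polynomials of degree $r$ give, for $j\le2$,

$$\sup_{|x-u|\le h'}|F^{(j)}(x)|^2\le Ch'^{-2j}\Big\{\frac1{h'}\int_{u-h'}^{u+h'}F^2+M^2h'^{2s}\Big\}. \tag{A.4}$$

Apply this to $D$ with $h'=h\Lambda$. Since $h'\Lambda\le1$, the density $q$ varies by a bounded factor on $[u-h',u+h']$. Since $|D|\le2\Lambda$ there, we also have $qD^2\le C\Lambda^2(\sqrt q-\sqrt{q_0})^2$. It follows that

$$q(\Lambda M_1+M_2)^2\le\frac{C}{h^4h'}\int_{u-h'}^{u+h'}(\sqrt q-\sqrt{q_0})^2dx+Ch^{2s-4}\Lambda^{2s-2}q .$$

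Integrate over $\mathcal R$. The radius $h'$ varies by a bounded factor over unit intervals in $u$, and each moment of $\Lambda$ under $q$ is bounded. By Fubini's theorem and (A.3),

$$H(\tilde q,q)\le Ct\{h^{-2}H(q,q_0)+h^{s-2}\}+n^{-2}. \tag{A.5}$$

Step 2 maps $q_0*k$ exactly to $q_0$, so $H(\tilde q,q_0)\le H(q*k,q_0*k)\le Ch^s$. As $t/h^2\to0$, the triangle inequality and (A.5) yield $H(q,q_0)\le Ch^s$. Substituting this into (A.5) proves (a).

(b) Write $\lesssim$ for an inequality up to a power of $\log n$. Let $f_0$ be the marginal density of the abscissa under $q_0$. By (a), the means and variances of the normal densities $f$ and $f_0$ differ by $O(h^s)$. Comparing the conditional normal laws of $Y$ then gives

$$(\sigma-\sigma_0)^2+\int f\min(1,\Delta^2)\le Ch^{2s}.$$

Let $M(u)=h^s+\sup_{|x-u|\le h}(|\Delta(x)|+|\Delta'(x)|)$. Since $|\Delta(u)|\le C(1+|u|)$, inequality (A.4) with $h'=h$ shows that

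$$\int_{|u|\le\log^2n}fM^2\lesssim h^{2s-2}.$$

Put $e(u)=y-\eta(u)$ and $\Delta_1=(S-I)\Delta$. Then $D=e\Delta/\sigma^2+D_1$, where

$$D_1=\log\frac{f\sigma_0}{f_0\sigma}+\frac{\Delta^2}{2\sigma^2}+\frac{(\sigma_0^{-2}-\sigma^{-2})(e+\Delta)^2}{2}.$$

For $(u,y)\in\mathcal R$, we have $|D'|+|D_1''|\lesssim M(u)$ on $[u-h,u+h]$. Moreover $(S-I)(e\Delta)=e\Delta_1+O(tM)$, because $e'$ and $e''$ are bounded and $E(z+z')=0$. Thus (A.3) gives

$$|\tilde q/q-1-e\Delta_1/\sigma^2|\lesssim tM .$$

The ratio $q_1/q=\exp\{e\Delta_1/\sigma^2-\Delta_1^2/(2\sigma^2)\}$ satisfies the same bound, since $|\Delta_1|\le C\min(t,M)$. Both ratios tend to one uniformly on $\mathcal R$, and $q_1$ has mass $o(n^{-4})$ outside $\mathcal R$. Therefore

$$nH^2(\tilde q,q_1)\lesssim nt^2h^{2s-2}+n^{-3}=t^2h^{-3}+n^{-3}\le h+n^{-3}.\qquad∎$$

### A.4. Analysis of Step 3, and proofs of Theorems 1(a) and 2

**Lemma 3.** *Assume (2.1), $\lambda=1-m/n$, and the setting of Lemma 2(b). Apply Step 3 to $n/2+O(1)$ independent pairs from $q_1$, retaining $m'=m/2+O(1)$ of them. The law of the output is within $o(1)$ of $q^{\otimes m'}$ in total variation.*

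**Proof.** The abscissas already have the right law, so we condition on them. The output responses are then jointly normal. It suffices to show that their mean vector is within $o_P(1)$ of $(\eta(\tilde U_i))_i$ in Euclidean norm, and that their covariance is within $o(1)$ of $\sigma^2I$ in Frobenius norm.

*Covariance.* Since $E(z+z')=0$ and $E|z+z'|^j\le Ct^{j/2}$ for $j\le s$, we have $\|\mathbf S-I\|\le Ct/w^2=o(\lambda)$. On an active bin,

$$G_1^{-1}-G^{-1}\succeq(c\lambda/n_1)I,\qquad \|\mathbf S^{-1}G^{-1}\mathbf S^{-T}-G^{-1}\|=o(\lambda/n_1).$$

Hence $0\preceq\Xi\preceq G_1^{-1}$ for large $n$, and (2.4) is well defined.

Let $\Pi$ be the matrix with rows $\boldsymbol\pi(\tilde U_i)^T$ for the retained points in the bin. The residual vector of the fit to these points is independent of $\hat{\boldsymbol c}$. The covariance of (2.4) is therefore

$$\sigma^2(I-\Pi G_1^{-1}\Pi^T)+\Pi(\sigma^2\mathbf S^{-1}G^{-1}\mathbf S^{-T}+\sigma_0^2\Xi)\Pi^T=\sigma^2I+(\sigma_0^2-\sigma^2)\Pi\Xi\Pi^T .$$

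The matrix $\Pi\Xi\Pi^T$ has rank at most $r+1$ and norm at most one. Different bins are independent, and $O(\log n/w)$ of them are active. The squared Frobenius error is thus $O(h^{2s}\log n/w)$. This tends to zero because $w\ge n^{-1/(2s)}/\log n$.

*Mean on active bins.* Write $\Delta=\boldsymbol\pi^T\boldsymbol c+F$, where $\boldsymbol\pi^T\boldsymbol c$ is the Taylor polynomial at $u_0$. For all real $u$, we have $|F(u)|\le C|u-u_0|^s$ and $|F''(u)|\le C|u-u_0|^{s-2}$. On the bin, therefore, $|SF-F|\le Ctw^{s-2}\le C\lambda w^s$ and $|SF|\le Cw^s$.

Let $\bar{\boldsymbol c}_1$, $\bar{\boldsymbol c}_2$, and $\bar{\boldsymbol c}$ be the least squares coefficients of $SF$ from the retained points, the other points, and all points. Each is $O(w^s)$, and

$$\bar{\boldsymbol c}-\bar{\boldsymbol c}_1=G^{-1}G_2(\bar{\boldsymbol c}_2-\bar{\boldsymbol c}_1)=O(\lambda w^s).$$

The polynomial part of $\Delta$ is restored exactly by (2.4), so

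$$E\tilde Y_i-\eta(\tilde U_i)=(SF-F)(\tilde U_i)+\boldsymbol\pi(\tilde U_i)^T(\mathbf S^{-1}\bar{\boldsymbol c}-\bar{\boldsymbol c}_1)=O(\lambda w^s).$$

The squares of these errors sum to $O(n\lambda^2w^{2s})=o(1)$.

*Mean on the other bins.* Consider the bins with $|u_0|\le\log n$ and $\lambda nwf(u_0)\ge\log^2n$. On each of them, $f$ is constant up to a factor $1+o(1)$. Apply Bernstein's inequality to the entries of $G_1$ and $G_2$, and take a union bound. For large $C_0$, all these bins are active with probability tending to one.

The remaining bins contain $O_P\{\log^3n/(\lambda w)\}$ points. A point in an inactive bin has mean error $|(S-I)\Delta|\le Ct$. These errors contribute $O_P\{t^2\log^3n/(\lambda w)\}=o_P(tw\log^3n)=o_P(1)$ to the squared norm. ∎

**Proofs of Theorems 1(a) and 2.** By Lemma 1, we may condition on $\gamma$ and assume that Step 1 returns an independent sample from $q*k$, where $q=q^\gamma$.

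Fix a pilot satisfying (2.3), and apply Steps 2 and 3 to a half that is independent of it. If $\lambda=h^{1/2}$, then $b=h$ and $t=a_nh^{5/2}$. In this case Lemma 2(a) gives $\sqrt nH(\tilde q,q)\le Ca_n+o(1)$, using only C4. If $\lambda>h^{1/2}$, we use Lemmas 2(b) and 3. In either case the output is within $o(1)$ of an independent sample from $q$, uniformly over such pilots.

Thus the first half and the transformed second half are jointly within $o(1)$ of two independent samples, from $q*k$ and $q$ respectively. Under that product law, the second pilot is independent of the first half and satisfies (2.3) with probability tending to one. The same argument then shows that the merged output is within $o(1)$ of $q^{\otimes m}$. Standardizing a sample from $q^\gamma$ gives the law of $\mathcal O_m$ for every $\gamma$. ∎

### A.5. Proof of Theorem 1(b)

We take $\boldsymbol X\sim N(0,I_p)$ and $\sigma=1$, both known. A lower bound for the standardized oracle in this submodel covers every version of the statement.

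We will choose $p_1\le p-1$ with $p_1\to\infty$ and $\tau^2:=p_1/n\to0$. Let $\boldsymbol x$ be the first column of the design matrix, and let $\mathbf Z$ consist of the next $p_1$ columns. The other columns serve only as auxiliary randomization. Draw $\boldsymbol v\sim N(0,I_{p_1}/n)$, and in this subsection write

$$\boldsymbol U=\boldsymbol x+\mathbf Z\boldsymbol v,\qquad Y_i=U_i+g(U_i)+\varepsilon_i .$$

Given $\boldsymbol v$, the index has variance $1+\|\boldsymbol v\|^2=1+\tau^2+O_P(\sqrt{p_1}/n)$. After rescaling the index to unit variance, the links used below satisfy C2 with prior probability tending to one. The oracle can compute

$$\check U_i=(1+\tau^2)^{1/2}U_i^\circ=c_1+c_2U_i,\qquad |c_1|+|c_2-1|=O_P(n^{-1/2}), \tag{A.6}$$

where $c_1$ and $c_2$ depend only on the covariates and $\boldsymbol v$.

Let $P_0$ be the joint law when $g=0$. Under $P_0$, the posterior of $\boldsymbol v$ is $N(\Gamma\mathbf Z^T(\boldsymbol Y-\boldsymbol x),\Gamma)$, where $\Gamma=(nI+\mathbf Z^T\mathbf Z)^{-1}$. Let $\boldsymbol v'$ be a second, conditionally independent draw from this posterior. Such replicas are a standard device; see Barbier et al. (2019). Put $\boldsymbol U'=\boldsymbol x+\mathbf Z\boldsymbol v'$, $\boldsymbol d=\boldsymbol U'-\boldsymbol U$, and $\mathcal F=\sigma(\boldsymbol x,\mathbf Z,\boldsymbol v,\boldsymbol v')$.

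**Lemma 4.** *The following hold under $P_0$.*

*(a) The vector $\boldsymbol x$ is independent of $(\mathbf Z,\boldsymbol v,\boldsymbol v')$. Given $\mathcal F$, $\boldsymbol\varepsilon$ is normal with covariance between $I/2$ and $I$. Its conditional mean $\bar{\boldsymbol\varepsilon}$ is a function of $(\mathbf Z,\boldsymbol v,\boldsymbol v')$, and $E\|\bar{\boldsymbol\varepsilon}\|^2\le p_1$.*

*(b) The vector $\boldsymbol d$ is spherically symmetric. Outside an event of probability $Ce^{-cp_1}$, we have $p_1/3\le\|\boldsymbol d\|^2\le3p_1$, and at least $n/3$ indices satisfy $|(\mathbf Z\boldsymbol v)_i|\le1$ and $\tau/20\le|d_i|\le20\tau$.*

**Proof.** (a) The draw $\boldsymbol v'$ equals $\Gamma\mathbf Z^T(\mathbf Z\boldsymbol v+\boldsymbol\varepsilon)$ plus $N(0,\Gamma)$ noise, and so does not involve $\boldsymbol x$. The conditional precision matrix of $\boldsymbol\varepsilon$ is $I+\mathbf Z\Gamma\mathbf Z^T$. Here $0\preceq\mathbf Z\Gamma\mathbf Z^T\preceq I$, and this matrix has rank $p_1$. The bound on $\bar{\boldsymbol\varepsilon}$ follows from the law of total variance.

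(b) Given $\mathbf Z$, we have $\boldsymbol d\sim N(0,2\mathbf Z\Gamma\mathbf Z^T)$. Spherical symmetry follows from the invariance of $\mathbf Z$ under left rotations. With probability $1-Ce^{-cn}$, the spectrum of $\mathbf Z^T\mathbf Z$ lies in $[n/2,2n]$, and then the nonzero eigenvalues of $\mathbf Z\Gamma\mathbf Z^T$ lie in $[1/3,2/3]$. Chi-square tail bounds give the claim on $\|\boldsymbol d\|^2$. They also give $\|\mathbf Z\boldsymbol v\|^2\le4p_1$, so that only $o(n)$ coordinates of $\mathbf Z\boldsymbol v$ exceed one in absolute value. Finally, consider a uniform point on the sphere of radius $\sqrt n$. With probability $1-Ce^{-cn}$, at least half of its coordinates have absolute value in $[0.1,10]$. ∎

By passing to subsequences, it suffices to treat two cases.

**Case 1: $\lambda\to0$.** We find a loss that separates the two experiments by more than its random fluctuation. This strategy is used for product models by Axelrod et al. (2022). Here the unknown index couples all the observations, and we handle this through Lemma 4.

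Let $N=\lfloor\lambda^{-2}\rfloor$. Then $N\to\infty$, $N\le1/h\le\min(1/b,n^{1/5})$, $b\ge n^{-1/4}$, and $p^*\ge\sqrt n$. Since $p^*=n\lambda b^2$, we can choose $p_1$ with $p_1/p^*\to\infty$ and $\tau=o(b)$. Thus

$$p_1\gg N,\qquad N\tau^2/b^2\gg\sqrt N. \tag{A.7}$$

Take $N$ consecutive blocks in $[0,1]$, each made of $\lfloor1/(Nb)\rfloor$ cells of length $b$. Fix a smooth function $\psi$ supported on $[1/4,3/4]$, with $\psi'\ge1$ on $[0.4,0.6]$. Let $g_j(u)=A\psi((u-u_l)/b)$ on each cell $[u_l,u_l+b]$ of block $j$, and let $g_j=0$ elsewhere. Here $A=c_0b^s$ with $c_0$ small, so that $nA^2\asymp N$.

Put $g=\sum_j\theta_jg_j$, where the $\theta_j$ are independent uniform signs, and let $P$ be the resulting joint law. Define

$$\ell_j=\ell_j(\boldsymbol v)=\sum_{i=1}^n(Y_i-U_i)g_j(U_i).$$

Then $E\ell_j^2\le C$. Given the data and $\boldsymbol v$, the $\theta_j$ are independent with means $\bar\theta_j=\tanh\ell_j$.

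Given $(\boldsymbol\theta,\boldsymbol v)$, the observations are independent. Observation $i$ affects at most one $\ell_j$, and by at most $CA|Y_i-U_i|$. By the Efron–Stein inequality, $\sum_j(1-\bar\theta_j^2)$ has conditional variance $O(N)$. Call its conditional mean $R(\boldsymbol\theta,\boldsymbol v)$. Let $\hat{\boldsymbol\theta}\in[-1,1]^N$ be any randomized function of the data and $\boldsymbol v$. Two applications of Chebyshev's inequality give

$$\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2=R(\boldsymbol\theta,\boldsymbol v)+\|\bar{\boldsymbol\theta}-\hat{\boldsymbol\theta}\|^2+O_P(\sqrt N). \tag{A.8}$$

*The loss of the oracle.* Define a rule on $\mathcal O_m$ by

$$\check\theta_j=\tanh\check\ell_j,\qquad \check\ell_j=\sum_{i\le m}(Y_i-\check U_i)g_j(\check U_i).$$

Let $\ell_j^{(m)}$ be the part of $\ell_j$ with $i\le m$. Then

$$\sum_jE(\ell_j-\ell_j^{(m)})^2\le C(n-m)A^2+CN\{(n-m)A^2/N\}^2\le CN\lambda\le C\sqrt N .$$

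Next,

$$\check\ell_j-\ell_j^{(m)}=\sum_{i\le m}\{\varepsilon_i+g(U_i)\}\{g_j(\check U_i)-g_j(U_i)\}+\sum_{i\le m}(U_i-\check U_i)g_j(\check U_i).$$

With probability tending to one, each block contains at most $2n/N$ of the $U_i$. By (A.6) and $n^{-1/2}=o(b)$, only the points in block $j$ then enter these sums. We have $|g_j|\le CA$ and $|g_j'|\le CA/b$. So the second moment of $\check\ell_j-\ell_j^{(m)}$, given the covariates and $(\boldsymbol\theta,\boldsymbol v)$, is $O_P\{1/(nb^2)+1/N\}$ uniformly in $j$. The sum over $j$ is $O_P(1)$. Consequently

$$\|\bar{\boldsymbol\theta}-\check{\boldsymbol\theta}\|^2=O_P(\sqrt N). \tag{A.9}$$

*The loss of a feasible rule.* Now let $\hat{\boldsymbol\theta}$ be a randomized function of the data alone. By (A.7), there are $\epsilon_n=o(\tau/b)$ and $K_n\to\infty$ such that

$$Q_n:=\frac{N\epsilon_n^2}{\cosh^4K_n}\gg\sqrt N .$$

Let $\hat\ell_j$ be $\tanh^{-1}\hat\theta_j$ truncated to $[-K_n,K_n]$. Let $\mathcal E$ be the event that $|\hat\ell_j-\ell_j|\le\epsilon_n$ for at least $N/4$ values of $j$. We claim that $P(\mathcal E)\to0$.

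We first work under $P_0$. Fix a set $J$ of $\lceil N/4\rceil$ indices. Since $\boldsymbol v$ and $\boldsymbol v'$ are independent and identically distributed given the data and the randomization, Jensen's inequality gives

$$P_0\Big(\max_{j\in J}|\hat\ell_j-\ell_j(\boldsymbol v)|\le\epsilon_n\Big)^2\le P_0\Big(\max_{j\in J}|\ell_j(\boldsymbol v)-\ell_j(\boldsymbol v')|\le2\epsilon_n\Big). \tag{A.10}$$

Let $\boldsymbol e_i\in\mathbb R^N$ have entries $g_j(U_i)-g_j(U_i')$. The vector $\boldsymbol\ell(\boldsymbol v)-\boldsymbol\ell(\boldsymbol v')$ equals $\sum_i\varepsilon_i\boldsymbol e_i$ plus an $\mathcal F$-measurable term. By Lemma 4(a), it is normal given $\mathcal F$, with covariance at least $\frac12\sum_i\boldsymbol e_i\boldsymbol e_i^T$.

Suppose that $i$ is one of the indices in Lemma 4(b), and that $U_i$ lies in the middle tenth of a cell of block $j$. Since $\tau=o(b)$, only the $j$th entry of $\boldsymbol e_i$ is nonzero, and its absolute value is at least $cA\tau/b$. Given $(\mathbf Z,\boldsymbol v,\boldsymbol v')$, each index in Lemma 4(b) has this property independently, with probability at least $c/N$.

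By the Chernoff bound, every block has at least $cn/N$ such indices, outside an event of probability $Ce^{-cp_1}+Ne^{-cn/N}$. The conditional covariance is then at least $c(\tau/b)^2I$. The right side of (A.10) is therefore at most

$$(C\epsilon_nb/\tau)^{N/4}+Ce^{-cp_1}+Ne^{-cn/N}.$$

There are at most $2^N$ sets $J$, so $N^{-1}\log P_0(\mathcal E)\to-\infty$.

Extend $P_0$ by letting $\boldsymbol\theta$ be independent of everything else. Then $\mathrm{KL}(P,P_0)\le CnA^2\le CN$. The inequality

$$P(\mathcal E)\log\{1/P_0(\mathcal E)\}\le\mathrm{KL}(P,P_0)+\log2$$

proves the claim.

By Markov's inequality, with probability tending to one at least $3N/4$ of the $\ell_j$ lie in $[-K_n,K_n]$. For these, $|\bar\theta_j-\hat\theta_j|\ge|\ell_j-\hat\ell_j|/\cosh^2K_n$. Hence

$$P\big(\|\bar{\boldsymbol\theta}-\hat{\boldsymbol\theta}\|^2\ge Q_n/2\big)\to1. \tag{A.11}$$

*Conclusion.* For each $(\boldsymbol\theta,\boldsymbol v)$, consider the set of samples on which the rule $\check{\boldsymbol\theta}$ has squared error at most $R(\boldsymbol\theta,\boldsymbol v)+Q_n/4$. By (A.8) and (A.9), $\mathcal O_m$ lies in this set with $P$-probability tending to one. For any sequence of maps $T$ in (1.2), applying $\check{\boldsymbol\theta}$ to the output of $T$ is a feasible rule. By (A.8) and (A.11), that output lies in the set with probability tending to zero. The prior average of the total variation distance therefore tends to one, and so does $\delta_n(p,m)$.

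**Case 2: $\lambda$ is bounded away from zero.** Here $p/n^{1-1/s}\to\infty$. Fix an integer $K$ and a constant $M$, and put

$$A=M/\sqrt n,\qquad b_j=jA^{1/s},\qquad g_j(u)=A\sin(u/b_j),\qquad j=1,\ldots,K.$$

Choose $p_1$ so that $\tau n^{1/(2s)}$ tends to infinity and is at most $\log n$. Let $P_j$ be the joint law when $g=g_j$.

We show that the laws of the data under $P_j$ and $P_0$ merge in total variation. Let $\boldsymbol a=(g_j(U_i))_i$ and $\boldsymbol a'=(g_j(U_i'))_i$. Given $\boldsymbol v$, the likelihood ratio is

$$\mathrm{LR}(\boldsymbol v)=\exp\{(\boldsymbol Y-\boldsymbol U)^T\boldsymbol a-\|\boldsymbol a\|^2/2\},$$

and $E_0\mathrm{LR}(\boldsymbol v)^4\le e^{6M^2}$. The likelihood ratio of the data alone has second moment $E_0[\mathrm{LR}(\boldsymbol v)\mathrm{LR}(\boldsymbol v')]$. By Lemma 4(a),

$$\log E_0[\mathrm{LR}(\boldsymbol v)\mathrm{LR}(\boldsymbol v')\mid\mathcal F]\le\boldsymbol a^T\boldsymbol a'+\bar{\boldsymbol\varepsilon}^T(\boldsymbol a+\boldsymbol a')-\boldsymbol d^T\boldsymbol a'. \tag{A.12}$$

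Given $(\mathbf Z,\boldsymbol v,\boldsymbol v')$, the pairs $(a_i,a_i')$ are independent. Their entries are bounded by $A$, and their means are at most $Ae^{-1/(2b_j^2)}$ in absolute value. So the last two terms in (A.12) are $O_P(A\sqrt{p_1})=o_P(1)$. The same conditioning gives

$$\boldsymbol a^T\boldsymbol a'=\frac{M^2}{2n}\sum_i\cos(d_i/b_j)+o_P(1).$$

Write $\boldsymbol d=\|\boldsymbol d\|\boldsymbol\xi/\|\boldsymbol\xi\|$, where $\boldsymbol\xi\sim N(0,I_n)$ is independent of $\|\boldsymbol d\|$. By Lemma 4(b), $\|\boldsymbol d\|/(\sqrt nb_j)$ tends to infinity in probability and is $O_P(\log n)$. We may thus replace $\|\boldsymbol\xi\|$ by $\sqrt n$, and Chebyshev's inequality shows that the average of the cosines is $o_P(1)$.

The conditional expectation in (A.12) is therefore at most $1+o_P(1)$, and it is bounded in $L^2$. It follows that the chi-square divergence between the laws of the data tends to zero.

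The oracle can nevertheless identify $j$. Let

$$T_l=M^{-1}\sum_{i\le m}(Y_i-\check U_i)g_l(\check U_i),\qquad l=1,\ldots,K.$$

By (A.6), $\sum_{i\le m}(\check U_i-U_i)^2=O_P(1)$, and hence $\sum_{i\le m}\{g_l(\check U_i)-g_l(U_i)\}^2=o_P(1)$. The differences between the frequencies $1/b_l$ diverge. So under $P_j$,

$$T_l=\frac{Mm}{2n}1\{l=j\}+O_P(1),$$

where the limiting bound on the remainder does not depend on $M$. For large $M$, the maximizer of $T_l$ thus equals $j$ with limiting probability at least $1-1/K$.

On the output of any map $T$, this maximizer has asymptotically the same law under all the $P_j$. For some $j$, it therefore equals $j$ with $P_j$-probability at most $1/K+o(1)$. Hence $\liminf\delta_n(p,m)\ge1-2/K$ for every $K$. ∎

### A.6. Proof of Theorem 3

By an affine transformation, we may assume that $\boldsymbol\mu=0$ and $\Sigma=I$.

(a) The law of $\boldsymbol X$ is spherical, so $\mathrm{Cov}(\boldsymbol X,Y)=\mathrm{Cov}(U,Y)\boldsymbol\beta$, where $\mathrm{Cov}(U,Y)\ge L^{-2}$. The least squares slope from the last $n-m$ observations therefore makes an angle $\vartheta=O_P\{(n-m)^{-1/2}\}=o_P(n^{-1/4})$ with $\boldsymbol\beta$.

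Condition on this slope, and let $W$ be the coordinate of a new $\boldsymbol X$ in its direction. Then $W$ has the same law as $U$. Also $U=W\cos\vartheta+W'\sin\vartheta$, where $(W,W')$ and $(W,-W')$ have the same law. Given $(W,|W'|)$, the variable $\{Y-\eta(W)\}/\sigma$ is an equal mixture of $N(a_+,1)$ and $N(a_-,1)$, where

$$a_\pm=\{\eta(W\cos\vartheta\pm|W'|\sin\vartheta)-\eta(W)\}/\sigma .$$

By C2, $|a_\pm|\le C\vartheta\|\boldsymbol X\|$ and $|a_++a_-|\le C\vartheta^2(1+\|\boldsymbol X\|^2)$.

The chi-square divergence of this mixture from $N(0,1)$ is $(e^{a_+^2}+2e^{a_+a_-}+e^{a_-^2})/4-1$. When $|a_\pm|\le1$, its squared Hellinger distance from $N(0,1)$ is thus at most $C\{(a_++a_-)^2+a_+^4+a_-^4\}$. This bound is trivial otherwise. Hence the laws of $(W,Y)$ and $(U,Y)$ have squared Hellinger distance at most $C\vartheta^4=o_P(1/n)$. The first $m$ pairs $(W_i,Y_i)$, with standardized abscissas, give the required map.

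(b) Eaton (1986) showed that an integrable random vector is spherical if $E(\boldsymbol a^T\boldsymbol X\mid\boldsymbol\beta^T\boldsymbol X)=0$ for all orthogonal $\boldsymbol a$ and $\boldsymbol\beta$. So there are a unit vector $\boldsymbol\beta$ and a smooth, compactly supported $g$ such that $E\{\boldsymbol Xg(U)\}$ is not a multiple of $\boldsymbol\beta$. Let $\kappa_1$ and $\kappa_2$ be the $L^2$ distances from $g(U)$ to the affine functions of $U$ and of $\boldsymbol X$, respectively. Then $\kappa_1>\kappa_2$.

Take $\sigma=1$, and compare two regression functions. The first is $U+n^{-1/2}g(U)$, and the second is its $L^2$ projection onto the affine functions of $\boldsymbol X$. Both are SIMs satisfying C2 for large $n$. By conditioning on the covariates, the total variation distance between the two laws of the data tends to $2\Phi(\kappa_2/2)-1$.

From $\mathcal O_m$, regress $(g(U_i^\circ))_i$ on $\mathbf 1$ and $\boldsymbol U^\circ$, and let $\boldsymbol e$ be the normalized residual vector. If the residual vanishes, take any unit vector orthogonal to both regressors. The statistic $\boldsymbol e^T\boldsymbol Y$ is exactly $N(0,1)$ under the second model, and it converges in law to $N(\kappa_1,1)$ under the first. The two laws of $\mathcal O_m$ are therefore asymptotically at distance at least $2\Phi(\kappa_1/2)-1$. Since randomized maps contract total variation,

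$$\liminf\delta_n(p,m)\ge\Phi(\kappa_1/2)-\Phi(\kappa_2/2)>0.\qquad∎$$
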